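# A Short Proof of the Optimal Rates for Private Heavy-tailed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic multi-armed bandits (MAB) under differential privacy (DP) when rewards have only a bounded moment of order $1+v$, with $v\in(0,1]$. The main theorem of Tao, Wu, Zhao and Wang (2022) identifies the optimal instance-dependent regret in the central $\epsilon$-DP model as $\frac{\log T}{\epsilon}\sum_{\Delta_a>0}\Delta_a^{-1/v}$. In the first part, we prove this theorem from the definitions. For the upper bound, one scalar inequality handles the clipping bias and the sampling error together, and the privacy noise needs no error term of its own. For the lower bound, we overwrite rewards at random and compare the probabilities of a single action sequence. No concentration theorem, coupling lemma or divergence inequality is used. The constants are explicit, and the upper bound holds at every horizon $T\ge2$ without $\log\log$ terms. In the second part, we treat the local model. The upper bound stated there by Tao et al. is false. We prove the correct rate, with lower bounds that imply theirs.

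## 1 INTRODUCTION

Multi-armed bandits model repeated decisions in which only the outcome of the chosen action is seen. In medicine, finance and recommendation, these outcomes belong to individuals, and later decisions can reveal them. Differential privacy (Dwork et al., 2006) limits this leakage by limiting the influence of each reward. That is harder to achieve when rewards are heavy-tailed, since a few very large observations may carry much of the mean.

Tao et al. (2022) determined the cost of privacy in this setting. Their main theorem, the optimal rate in the central model, consists of a privacy guarantee, regret upper bounds and a matching lower bound (their Theorems 3–5). Its proof has many parts. The upper bound balances four error terms inside an elimination algorithm. The lower bound imports a lemma of Karwa and Vadhan (2018) on i.i.d. samples, then transfers it to adaptive sampling through an oracle simulation.

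We show that these parts can be dropped. Table 1 lists the resulting bounds.

- In Section 4 we prove the central theorem in full. The upper bound rests on an exponential moment bound for a clipped reward, centered at the *unclipped* mean. The Laplace noise itself turns this into a tail bound. The lower bound rests on making an arm optimal by overwriting a random set of its rewards. This set is independent of the rewards, so the relevant expectation factorizes and adaptivity needs no separate argument.
- The proof gives slightly more than the original. The algorithm is an Upper Confidence Bound (UCB) rule, and Tao et al. asked whether such a rule can be optimal. The lower bound needs no special hard instance and holds even for constant rewards.
- In Section 5 we consider local differential privacy (LDP). We recover Theorems 8 and 9 of Tao et al. in stronger form. Their Theorem 7, whose flaw was identified by Zhou and Zhang (2024), is false, and we prove a corrected version. Section 4 does not depend on this part.

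**Table 1.** Regret bounds proved here, for moments at most $1$. We omit factors depending only on $v$ and an additive $\max_a\Delta_a$. Sums run over suboptimal arms.

| Model | Instance-dependent (upper and lower) | Instance-independent |
|---|---|---|
| $\epsilon$-DP | $\frac{\log T}{\epsilon}\sum\Delta_a^{-1/v}$ | $\left(\frac{K\log T}{\epsilon}\right)^{\frac v{1+v}}T^{\frac1{1+v}}$ (upper) |
| $\epsilon$-LDP | $\frac{\log T}{\epsilon^2}\sum\Delta_a^{-1-2/v}$ | $\left(\frac{K\log T}{\epsilon^2}\right)^{\frac v{2+2v}}T^{\frac{2+v}{2+2v}}$ (upper; lower without $\log T$) |

The proofs are in the appendix. Appendices A and B contain the entire proof of the main theorem.

## 2 RELATED WORK

Heavy-tailed bandits were studied without privacy by Bubeck et al. (2013), using the UCB principle of Auer et al. (2002). For private bandits with bounded rewards, Sajed and Sheffet (2019) obtained the optimal rate by using each batch of rewards only once. Hu et al. (2021) and Azize and Basu (2022) combined this idea with UCB by doubling the batch size of each arm. Our schedule is taken from them.

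For private heavy-tailed rewards, the closest later upper bound is that of Wu et al. (2023), for moments of order at least two. Like Tao et al., they bound sampling error, bias and noise separately. Our Lemma 1 instead follows the exponential moment method of Catoni (2012), extended to moments below two by Chen et al. (2020), and applies it to plain clipping. Absorbing independent noise into a Chernoff bound is the idea of the randomized Markov inequality (Ramdas and Manole, 2023). Related joint treatments of data and noise appear in Canonne et al. (2019) for private tests and in Azize et al. (2025) for Bernoulli rewards.

For lower bounds, the outline of bounding the probability that an arm is rarely pulled comes from Shariff and Sheffet (2018). Alternatives with a rare large value are standard in private mean estimation (Barber and Duchi, 2014; Duchi et al., 2018), and Tao et al. use one too. Azize and Basu (2022) proved a lower bound for general reward distributions through a sequential Karwa–Vadhan lemma. Azize et al. (2024) sharpened the underlying Kullback–Leibler (KL) bound using group privacy and a maximal coupling. These are the closest predecessors of our Lemma 3. It is less general, since it covers only mixtures, and this restriction is what makes its proof so short.

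Table 2 compares our proof with the original and with the shortest route we can assemble from these later works.

**Table 2.** What each proof of the central theorem needs.

| Step | Tao et al. | From later work | Here |
|---|---|---|---|
| Accuracy of a private mean | Bernstein's inequality; variance, bias and noise bounds | Separate sampling, bias and noise bounds | One scalar inequality |
| From accuracy to regret | Elimination; sum over epochs; partition of the arms | Doubling UCB | Doubling UCB |
| Lower bound | Karwa–Vadhan lemma; oracle simulation | Coupled bandit process; KL bound; testing inequality | Definition of DP; Jensen's inequality |

In the local model, clipping followed by randomized response is a known estimator (see Duchi et al., 2018; Zhou and Zhang, 2024). We claim no priority for that estimator or for the corrected minimax exponent.

## 3 PRELIMINARIES

### 3.1 MAB with Heavy-tailed Rewards

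An instance $P=(\nu_1,\dots,\nu_K)$ assigns a reward distribution to each arm. In rounds $t=1,\dots,T$, the learner pulls an arm $a_t$ and receives a fresh sample $x_t\sim\nu_{a_t}$. Write $\mu_a$ for the mean of $\nu_a$, and set $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. If $N_a$ counts the pulls of arm $a$, the expected regret is
$$\mathcal R_T=\mathbb E\sum_a\Delta_aN_a .$$
For known constants $u>0$ and $v\in(0,1]$, every arm satisfies
$$\mathbb E_{X\sim\nu_a}|X|^{1+v}\le u. \tag{1}$$
In particular $\Delta_a\le 2u^{1/(1+v)}$. Throughout, $T\ge2$, logarithms are natural, and $0<\epsilon\le1$ unless stated otherwise. We write $[x]_B=\max\{-B,\min\{x,B\}\}$ for clipping and $\delta_w$ for the point mass at $w$.

### 3.2 Differential Privacy

When fed a reward stream $\mathbf x\in\mathbb R^T$, an algorithm produces the action sequence $\mathbf a\in[K]^T$ with probability
$$\mathcal A(\mathbf a\mid\mathbf x)=\prod_{t=1}^T\mathcal A_t(a_t\mid a_1,x_1,\dots,a_{t-1},x_{t-1}),$$
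where $\mathcal A_t$ is its decision rule in round $t$. Integrating out the rewards gives, for each fixed $\mathbf a$,
$$\mathbb P_P(\mathbf a)=\mathbb E\,\mathcal A(\mathbf a\mid\mathbf X),\qquad\text{with independent }X_t\sim\nu_{a_t}. \tag{2}$$

**Definition 1 (DP).** The algorithm is $\epsilon$-DP if $\mathcal A(\mathbf a\mid\mathbf x)\le e^\epsilon\mathcal A(\mathbf a\mid\mathbf x')$ for all $\mathbf a$ and all streams $\mathbf x,\mathbf x'$ that differ in one entry.

This is the event-level notion used by Tao et al.

**Definition 2 (LDP).** A channel $\mathcal M$ is $\epsilon$-LDP if $\mathcal M(O\mid x)\le e^\epsilon\mathcal M(O\mid x')$ for all inputs $x,x'$ and measurable sets $O$. In each round, an $\epsilon$-LDP algorithm selects an arm and such a channel, using earlier reports and its own randomness. It sees only the report $y_t\sim\mathcal M(\cdot\mid x_t)$.

A standard Laplace variable $Z$ has density $\frac12e^{-|z|}\le\frac12e^{-z}$. Hence
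$$\mathbb P(Z>s)\le\tfrac12e^{-s}\qquad\text{for every real }s,\text{ including negative }s. \tag{3}$$

## 4 DP HEAVY-TAILED MAB

For real $n>0$, define a clipping level and a width by
$$B_n=\Big(\frac{u\epsilon n}{4\log T}\Big)^{\frac1{1+v}},\qquad d_n=\frac{u}{B_n^v}=u^{\frac1{1+v}}\Big(\frac{4\log T}{\epsilon n}\Big)^{\frac v{1+v}}. \tag{4}$$

> **Algorithm 1: DP Clipped UCB**
>
> Set $U_a\gets+\infty$ and $n_a\gets1$ for every arm. Repeat the following, halting as soon as $T$ pulls have been made.
>
> 1. Select the arm $a$ with the largest index $U_a$, breaking ties by label. Let $n=n_a$.
> 2. Pull it for a block of $n$ rounds, receiving $x_1,\dots,x_n$.
> 3. With a fresh standard Laplace variable $Z$, compute $\hat\mu=\frac1n\big(\sum_{i=1}^n[x_i]_{B_n}+\frac{2B_n}{\epsilon}Z\big)$.
> 4. Set $U_a\gets\hat\mu+2d_n$ and $n_a\gets2n$.

**Theorem 1.** Algorithm 1 is $\epsilon$-DP for every $\epsilon>0$.

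The next lemma replaces the usual bias bound, variance bound and Bernstein inequality.

**Lemma 1.** Let $X$ have mean $\mu$ and satisfy $\mathbb E|X|^{1+v}\le u$. For $B>0$ and $0<\lambda\le1/B$,
$$\mathbb E\,e^{\lambda([X]_B-\mu)}\le e^{\lambda u/B^v}.$$

By (3), averaging a tail probability over the privacy noise produces exactly this kind of exponential moment. That gives the accuracy of step 3.

**Lemma 2.** If $x_1,\dots,x_n$ are i.i.d. from $\nu_a$, the estimate in step 3 satisfies $\mathbb P(|\hat\mu-\mu_a|>2d_n)\le T^{-2}$.

**Theorem 2 (DP Upper Bound).** On every instance satisfying (1), Algorithm 1 has
$$\mathcal R_T\le\frac{64\log T}{\epsilon}\sum_{\Delta_a>0}\Big(\frac{4u}{\Delta_a}\Big)^{\frac1v}+\max_a\Delta_a$$
and
$$\mathcal R_T\le6u^{\frac1{1+v}}\Big(\frac{16K\log T}{\epsilon}\Big)^{\frac v{1+v}}T^{\frac1{1+v}}.$$

We now turn to the lower bound. For an arm $a$, a probability $p$ and a real number $w$, let $P[a,p,w]$ be the instance obtained from $P$ by replacing $\nu_a$ with $(1-p)\nu_a+p\delta_w$.

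**Lemma 3.** Let $Q=P[a,p,w]$. For every $\epsilon$-DP algorithm and every action sequence $\mathbf a$ containing $N_a(\mathbf a)$ pulls of arm $a$,
$$\mathbb P_Q(\mathbf a)\ge e^{-\epsilon pN_a(\mathbf a)}\,\mathbb P_P(\mathbf a).$$

The bound does not depend on $w$. The moment condition permits $w$ of order $\Delta_a^{-1/v}$ with $p$ of order $\Delta_a^{1+1/v}$, which is enough to make arm $a$ optimal. Ruling out this alternative then takes on the order of $\log T/(\epsilon p)$ pulls.

**Theorem 3 (DP Instance-dependent Lower Bound).** Let $P$ be any instance in which every arm has $(1+v)$-th absolute moment at most $\frac12$, $\mu_a\le\frac14$ and $\Delta_a\le\frac14$. There are instances $Q_a$, one for each suboptimal arm and all satisfying (1) with $u=1$, with the following property. For all $T$ sufficiently large in terms of $P,\epsilon,v$, every $\epsilon$-DP algorithm with regret at most $T^{3/4}$ on each $Q_a$ satisfies, on $P$,
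$$\mathcal R_T\ge\frac{\log T}{32\epsilon}\sum_{\Delta_a>0}\Big(\frac1{4\Delta_a}\Big)^{\frac1v}.$$

**Remark 1.** Theorems 1–3 give the rates of Theorems 3–5 of Tao et al. at full strength, with Algorithm 1 in place of their elimination algorithm. Their hard instance has moments $\frac12$, means at most $\frac16$ and gaps below $\frac1{12}$, so Theorem 3 covers it.

They treat $u$ and $v$ as constants. The factors in $u$ displayed in their Theorem 4 are at least as large as ours when $u\le1$, and cannot hold uniformly as $u\to\infty$. Indeed, multiplying all rewards by $u^{1/(1+v)}$ multiplies regret by the same factor, and turns the summands of Theorem 3 into $(u/(4\Delta_a))^{1/v}$.

## 5 LDP HEAVY-TAILED MAB

The same schedule works in the local model once the estimator is changed.

> **Algorithm 2: LDP Clipped UCB**
>
> Run Algorithm 1 with
> $$B_n=\Big(u\epsilon\sqrt{\frac n{54\log T}}\Big)^{\frac1{1+v}},\qquad d_n=\frac u{B_n^v}=u^{\frac1{1+v}}\Big(\frac{54\log T}{\epsilon^2n}\Big)^{\frac v{2+2v}}.$$
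> In step 2, each reward $x_i$ is reported as $y_i=\pm3B_n/\epsilon$ with probabilities $\frac12\big(1\pm\frac{\epsilon[x_i]_{B_n}}{3B_n}\big)$. In step 3, use $\hat\mu=\frac1n\sum_iy_i$.

**Theorem 4.** Algorithm 2 is $\epsilon$-LDP.

**Theorem 5 (LDP Upper Bound).** On every instance satisfying (1), Algorithm 2 has
$$\mathcal R_T\le\frac{3456\log T}{\epsilon^2}\sum_{\Delta_a>0}\frac1{\Delta_a}\Big(\frac{4u}{\Delta_a}\Big)^{\frac2v}+\max_a\Delta_a$$
and
$$\mathcal R_T\le6u^{\frac1{1+v}}\Big(\frac{216K\log T}{\epsilon^2}\Big)^{\frac v{2+2v}}T^{\frac{2+v}{2+2v}}.$$

Overwritten rewards are harder to detect in this model. The quantity $\epsilon p$ of Lemma 3 is replaced by a multiple of its square.

**Lemma 4.** Let $Q=P[a,p,w]$. For every $\epsilon$-LDP algorithm and every $n\ge0$,
$$\mathbb P_P(N_a\le n)^2\le e^{4\epsilon^2p^2n}\,\mathbb P_Q(N_a\le n).$$

**Theorem 6 (LDP Instance-dependent Lower Bound).** Take $P$ and $Q_a$ as in Theorem 3. For all sufficiently large $T$, every $\epsilon$-LDP algorithm with regret at most $T^{3/4}$ on each $Q_a$ satisfies, on $P$,
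$$\mathcal R_T\ge\frac{\log T}{256\epsilon^2}\sum_{\Delta_a>0}\frac1{\Delta_a}\Big(\frac1{4\Delta_a}\Big)^{\frac2v}.$$

**Theorem 7 (LDP Instance-independent Lower Bound).** Let $K\ge2$ and $T\ge K/\epsilon^2$. For every $\epsilon$-LDP algorithm, some instance satisfying (1) with $u=1$ has
$$\mathcal R_T\ge\frac{e^{-6}}{36}\Big(\frac K{\epsilon^2}\Big)^{\frac v{2+2v}}T^{\frac{2+v}{2+2v}}.$$

**Remark 2.** Since $4\Delta_a\le1$ and $K/(\epsilon^2T)\le1$, these two bounds imply the local lower bounds of Tao et al. They also contradict both local upper bounds stated there, as $\Delta_a\to0$ and as $T\to\infty$ respectively. For $v=1$, the worst-case regret is at least of order $T^{3/4}$, whereas order $\sqrt{T\log T}$ was claimed. In the notation of that paper, its proof shows that an arm is eliminated once $\Delta_a\ge D_\tau$, but counts its pulls only until $\Delta_a\ge D_\tau^2$.

## 6 CONCLUSIONS

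The optimal rate for centrally private heavy-tailed bandits follows from one inequality for a clipped reward and one inequality for a fixed action sequence. The same schedule and the same alternative instances give the correct local rate. Our algorithms still need to know $u$, $v$ and $T$. We have not tried to optimize the constants or to remove the logarithm from the instance-independent upper bounds.

## A TECHNICAL LEMMAS

**Proof of Lemma 1.** We claim that for every real $x$,
$$e^{\lambda[x]_B}\le1+\lambda x+\lambda|x|\,(|x|/B)^v. \tag{5}$$
Recall that $e^y\le1+y+y^2$ for $|y|\le1$.

- If $|x|\le B$, use $\lambda^2x^2\le\lambda|x|\,(|x|/B)\le\lambda|x|\,(|x|/B)^v$.
- If $x>B$, the right side of (5) is at least $1+2\lambda B\ge e^{\lambda B}$.
- If $x<-B$, it is at least $1\ge e^{-\lambda B}$.

Taking expectations in (5) gives $\mathbb Ee^{\lambda[X]_B}\le1+\lambda\mu+\lambda u/B^v\le e^{\lambda\mu+\lambda u/B^v}$. ∎

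**Proof of Lemma 2.** Put $\lambda=\epsilon/(2B_n)\le1/B_n$, so that $n\lambda d_n=2\log T$ by (4). With $S=\lambda\sum_i([x_i]_{B_n}-\mu_a)$, we have $n\lambda(\hat\mu-\mu_a)=S+Z$. Apply (3) conditionally on the rewards, and then Lemma 1 to each of them:
$$\mathbb P(\hat\mu-\mu_a>2d_n)=\mathbb P(Z>2n\lambda d_n-S)\le\tfrac12e^{-2n\lambda d_n}\,\mathbb Ee^S\le\tfrac12e^{-n\lambda d_n}=\frac1{2T^2}.$$
Negating the rewards and $Z$ gives the other tail. ∎

**Proof of Lemma 3.** Fix $\mathbf a$ and draw $\mathbf X$ as in (2). Independently of $\mathbf X$, form a set $J$ by including each round with $a_t=a$ independently with probability $p$. Let $\mathbf X'$ be $\mathbf X$ with the entries in $J$ overwritten by $w$. Then $\mathbf X'$ has the law that (2) prescribes for $Q$. Applying Definition 1 once per overwritten entry, then independence, then Jensen's inequality, we get
$$\mathbb P_Q(\mathbf a)=\mathbb E\,\mathcal A(\mathbf a\mid\mathbf X')\ge\mathbb E\big[e^{-\epsilon|J|}\mathcal A(\mathbf a\mid\mathbf X)\big]=\mathbb E\big[e^{-\epsilon|J|}\big]\,\mathbb P_P(\mathbf a)\ge e^{-\epsilon pN_a(\mathbf a)}\,\mathbb P_P(\mathbf a).\qquad∎$$

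## B PROOFS FOR SECTION 4 (central differential privacy)

**Proof of Theorem 1.** The actions are a function of the list of estimates computed in step 3, so it suffices to show that this list is private. Its first $j-1$ entries determine the arm and the rounds of block $j$. The density of the list at a given point is therefore a product of Laplace densities over disjoint blocks, and the point alone determines these blocks.

Changing one reward affects at most one factor. It moves the center of that factor by at most $2B_n/n$, which is $\epsilon$ times its scale. The density thus changes by a factor of at most $e^\epsilon$. ∎

**Proof of Theorem 2.** There are at most $T$ blocks. Given the history before a block, its arm and length are fixed and its rewards are i.i.d. By Lemma 2 and a union bound, with probability at least $1-1/T$ every computed estimate is within $2d_n$ of its arm's mean. We claim that on this event every pulled arm satisfies
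$$\Delta_a\le4d_{N_a/4}. \tag{6}$$

If $N_a=1$, this follows from $\Delta_a\le2u^{1/(1+v)}\le2d_{1/4}$. Otherwise, consider the last time $a$ is selected, and let $n$ be the length of its preceding block. Every index is at least the mean of its arm, and $U_a$ is the largest index. Hence $\mu^*\le U_a\le\mu_a+4d_n$. Also $N_a\le1+2+\dots+2n<4n$. Since $d_n$ decreases in $n$, (6) follows.

Substituting (4) into (6) and rearranging in two ways gives, for $\Delta_a>0$,
$$\Delta_aN_a\le\frac{64\log T}{\epsilon}\Big(\frac{4u}{\Delta_a}\Big)^{\frac1v}\qquad\text{and}\qquad\Delta_aN_a\le4u^{\frac1{1+v}}\Big(\frac{16\log T}{\epsilon}\Big)^{\frac v{1+v}}N_a^{\frac1{1+v}}.$$
Sum over the arms. For the second bound, concavity and $\sum_aN_a=T$ give $\sum_aN_a^{1/(1+v)}\le K^{v/(1+v)}T^{1/(1+v)}$. The complementary event contributes at most $\frac1T\cdot T\max_a\Delta_a$. In the second bound this term, which is at most $2u^{1/(1+v)}$, is absorbed by raising the constant $4$ to $6$. ∎

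**Proof of Theorem 3.** Fix a suboptimal arm $a$, write $\Delta=\Delta_a$, and set
$$w=(4\Delta)^{-1/v}\ge1,\qquad p=2\Delta/w\le2\Delta\le\tfrac12,\qquad Q_a=P[a,p,w].$$
Since $pw^{1+v}=\frac12$, the instance $Q_a$ satisfies (1) with $u=1$. Its arm $a$ has mean $\mu_a+2\Delta-p\mu_a\ge\mu^*+\Delta/2$, because $p\mu_a\le p/4\le\Delta/2$. Under $Q_a$, each pull of another arm therefore costs at least $\Delta/2$. For any $n\le T/2$, the regret hypothesis gives
$$\mathbb P_{Q_a}(N_a\le n)\le\frac{T^{3/4}}{(T/2)(\Delta/2)}=\frac4{\Delta T^{1/4}}. \tag{7}$$

Take $n=\log T/(8\epsilon p)$, with $T$ so large that $n\le T/2$ and $T^{1/8}\ge8/\Delta$. Summing Lemma 3 over the sequences with $N_a\le n$ yields
$$\mathbb P_P(N_a\le n)\le T^{1/8}\,\mathbb P_{Q_a}(N_a\le n)\le\tfrac12 .$$
Hence $\Delta\,\mathbb E_PN_a\ge\Delta n/2=\frac{\log T}{32\epsilon}(4\Delta)^{-1/v}$. Summing over $a$ completes the proof. ∎

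## C PROOFS FOR SECTION 5 (local differential privacy)

**Proof of Theorem 4.** Whatever the reward, each of the two reports has probability between $\frac12(1-\epsilon/3)$ and $\frac12(1+\epsilon/3)$. For $\epsilon\le1$, the ratio of these numbers is at most $1+\epsilon\le e^\epsilon$. ∎

**Proof of Theorem 5.** Since $\mathbb E[y_i\mid x_i]=[x_i]_{B_n}$ and $|x-[x]_B|\le|x|^{1+v}/B^v$, we have $|\mathbb E\hat\mu-\mu_a|\le d_n$.

Hoeffding's inequality (1963) states that an average of $n$ independent variables in $[-b,b]$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(2b^2)}$. For $b=3B_n/\epsilon$ and $s=d_n$, this equals $2T^{-3}\le T^{-2}$. So the conclusion of Lemma 2 holds with the new $d_n$.

The new $d_n$ is decreasing and satisfies $d_{1/4}\ge u^{1/(1+v)}$, so the proof of (6) applies unchanged. Rearranging (6) now gives
$$\Delta_aN_a\le\frac{3456\log T}{\epsilon^2\Delta_a}\Big(\frac{4u}{\Delta_a}\Big)^{\frac2v}\qquad\text{and}\qquad\Delta_aN_a\le4u^{\frac1{1+v}}\Big(\frac{216\log T}{\epsilon^2}\Big)^{\frac v{2+2v}}N_a^{\frac{2+v}{2+2v}}.$$
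Sum over the arms and add the complementary event as in the proof of Theorem 2. ∎

**Proof of Lemma 4.** Condition on the algorithm's randomness and on the reports before round $t$. These determine $a_t$ and the channel $\mathcal M$. Let $f$ and $g$ be the conditional laws of $y_t$ under $P$ and $Q$. They coincide if $a_t\ne a$.

If $a_t=a$, then $g=(1-p)f+ph$ with $h=\mathcal M(\cdot\mid w)$. By local privacy, $f$ and $h$ are within a factor $e^\epsilon$ of each other. So for every measurable $O$,
$$|f(O)-g(O)|=p\,|f(O)-h(O)|\le p(e^\epsilon-1)\min\{f(O),h(O)\}\le2\epsilon p\,g(O).$$
Thus $\ell_t=\frac{df}{dg}(y_t)$ is within $2\epsilon p$ of $1$. Under $Q$ its conditional mean is $1$, so its conditional second moment is at most $1+4\epsilon^2p^2\le e^{4\epsilon^2p^2}$.

The likelihood ratio of the whole history is $L=\prod_t\ell_t$, where $\ell_t=1$ if $a_t\ne a$. Conditioning round by round gives $\mathbb E_Q[L^2e^{-4\epsilon^2p^2N_a}]\le1$. By Cauchy–Schwarz,
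$$\mathbb P_P(N_a\le n)^2=\big(\mathbb E_Q[L\,\mathbb I_{N_a\le n}]\big)^2\le\mathbb E_Q\big[e^{4\epsilon^2p^2N_a}\,\mathbb I_{N_a\le n}\big]\le e^{4\epsilon^2p^2n}\,\mathbb P_Q(N_a\le n).\qquad∎$$

**Proof of Theorem 6.** Keep $\Delta$, $p$ and $Q_a$ from the proof of Theorem 3, and take $n=\log T/(32\epsilon^2p^2)$. For large $T$ we have $n\le T/2$, and Lemma 4 with (7) gives
$$\mathbb P_P(N_a\le n)^2\le\frac4{\Delta T^{1/8}}\le\frac14 .$$
Hence $\Delta\,\mathbb E_PN_a\ge\Delta n/2=\frac{\log T}{256\epsilon^2\Delta}(4\Delta)^{-2/v}$. Sum over $a$. ∎

**Proof of Theorem 7.** Let every arm of $P$ pay $0$, and choose an arm $a$ with $\mathbb E_PN_a\le T/K$. For $n=3T/(2K)\le3T/4$, Markov's inequality gives $\mathbb P_P(N_a\le n)\ge\frac13$.

Set $p=\sqrt{K/(\epsilon^2T)}\le1$ and $Q=P[a,p,p^{-1/(1+v)}]$. Under $Q$, arm $a$ has $(1+v)$-th moment $1$, and every other arm has gap $p^{v/(1+v)}$. Since $4\epsilon^2p^2n=6$, Lemma 4 gives $\mathbb P_Q(N_a\le n)\ge e^{-6}/9$. The regret on $Q$ is therefore at least $\frac{e^{-6}}9\cdot\frac T4\cdot p^{v/(1+v)}$, which is the stated bound. ∎
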